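# $n+1$ Vehicles in Formation Excite Every Neuron of a Generic Gaussian Network under Any Moving Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams of unmanned vehicles can learn their common dynamics by sharing the weights of a Gaussian network while following a virtual leader. The standard guarantees cover only the neurons near the vehicles' tracks. We ask how many vehicles are needed to excite the whole network, whatever the leader does.

Consider vehicles with $n\ge2$ degrees of freedom and neurons of a common width in position–velocity space. We prove that $n+1$ vehicles with given distinct offsets suffice for almost every choice of centers, regardless of the number of neurons. The excitation level is uniform over leaders with fixed bounds on state and acceleration that reach a fixed speed in every time window. Recurrence is not needed. If the formation lies in no hyperplane and the leader persistently accelerates in all directions, the same vehicles also separate the unknown inertia from the network. For identity kinematics and a sufficiently small approximation error, a distributed controller then learns the inertia and all weights exponentially, up to a multiple of that error.

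The count is sharp: a fully actuated periodic leader defeats $n$ vehicles once a random network is large enough. On a lattice with at least three points per axis, no number of vehicles suffices. Our constants are not explicit.

## I. Introduction

Formations of aerial, surface and underwater vehicles often operate with poorly known dynamics. A common remedy is to give each vehicle a radial basis function neural network (RBF NN) and to let neighbors exchange weights. Accurate tracking does not imply that these weights are correct. If the learned model is to be reused after the vehicles change places or routes, the weights must converge. The usual condition for this is persistent excitation (PE).

The classical PE results for RBF networks are local. Kurdila, Narcowich and Ward [3] and Gorinevsky [4] require the input to visit a neighborhood of every center, and Paruchuri, Guo and Kurdila [5] extend this condition to manifolds. Wang and Hill [6] show that a recurrent trajectory excites the neurons near it. The recent work of Yuan, Zhou and Fu [7] removes recurrence by storing data, but assumes finite-time excitation and still concerns only the locally active neurons. For teams, Chen et al. [8] show that weight consensus needs only *cooperative* PE, a lower bound on the sum of the agents' Gramians. Applied to RBF networks, this yields learning along the union of the tracks [2, 9].

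Other results identify a whole model from well-placed data. Generic samples identify analytic models when their number grows with the number of parameters [10, 11]. Certain prescribed families of lines are uniqueness sets for Gaussian series on a planar lattice [12]. Neither result covers data collected along an arbitrary curve that the learner does not choose.

That is the situation in the scheme of Norouzi, Zhou and Yuan [1], which builds on [2]. The leader is driven by an unknown input, the inertia is unknown, and the vehicles follow *translates of one trajectory*. Their example has four vehicles, three degrees of freedom and 4096 neurons. They study boundedness and tracking, and propose experience-based position swapping as future work. Their setting raises a question that, to our knowledge, has not been asked: how large must a formation be so that no motion of the leader can hide part of the network?

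In this paper we show that, for large generic networks, the answer is $n+1$. There are three contributions:

1. Cooperative PE of the entire network, uniformly over leaders, with a team size independent of the network size. For a formation contained in no hyperplane and a leader accelerating in all directions, the unknown inertia requires no additional vehicle.
2. Periodic leaders showing that neither the count $n+1$ nor the genericity of the centers can be dropped.
3. Exponential learning of all weights and the inertia in closed loop, when the approximation error is small enough.

The main tool is Ax's theorem [13], whose use for exponential sums and generic exponents goes back to [14, 15]. The new step is a dimension count that exploits the relation $\dot p=v$. It is the reason that $n+1$ vehicles suffice although the network has $2n$ inputs.

## II. Methodology

### A. Notation and Algebraic Preliminaries

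We write $\mathbf I[a,b]=\{a,\dots,b\}$, $\mathrm{col}\{\cdot\}$ for vertical stacking, and $\mathbf e_j$ for coordinate vectors. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\underline\lambda$ is the least eigenvalue. The communication graph has weights $a_{ij}\ge0$.

All fields below lie in the field $\mathbb M$ of quotients of real-analytic functions on an open interval. For a field $\mathbb F$ and a tuple $U$, $\mathbb F(U)$ is the field generated by the entries of $U$. Its transcendence degree $\mathrm{td}_{\mathbb F}(U)$ is the largest number of entries that satisfy no nonzero polynomial equation over $\mathbb F$. This degree is additive in towers of fields and does not increase when $\mathbb F$ is enlarged.

We use the *Wronskian criterion*: if the values of an analytic vector function $u$ span a real subspace of dimension $j$, then $u,\dot u,\dots,u^{(j-1)}$ form a basis of the $\mathbb M$-span of that subspace.

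**Lemma 1** (Ax [13, Theorem 3]). *Let $u_1,\dots,u_\nu$, $\nu\ge1$, be real-analytic functions on an interval whose derivatives are linearly independent over $\mathbb Q$. Then*
$$\mathrm{td}_{\mathbb R}(u_1,\dots,u_\nu,e^{u_1},\dots,e^{u_\nu})\ge \nu+1 .$$

### B. Radial Basis Function Neural Networks

The network input is $x=\mathrm{col}\{p,v\}\in\mathbb R^{2n}$, with $n\ge2$. There are $K$ neurons with centers $\xi_k=\mathrm{col}\{\xi_k^p,\xi_k^v\}$ and a common width $\gamma>0$:
$$S(x)=\mathrm{col}\{s_1(x),\dots,s_K(x)\},\qquad s_k(x)=\exp(-\|x-\xi_k\|^2/\gamma^2).$$

### C. Problem Statement

We consider the vehicles of [1] with kinematic matrix $J=I$, as in the example of that paper:
$$\dot p_i=v_i,\qquad M\dot v_i+F(x_i)=\tau_i,\qquad i\in\mathbf I[1,N]. \tag{1}$$
The constant symmetric positive definite matrix $M$ is unknown. The unknown continuous function $F$ collects the Coriolis, damping and gravity forces. We write
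$$F(x)=W^{*\top}S(x)+\epsilon(x),$$
where $W^*\in\mathbb R^{K\times n}$ is constant and $\epsilon$ is the approximation error.

The leader obeys $\dot p_0=v_0$, $\dot v_0=A_0x_0+B_0r$, with an unknown bounded input $r$. A fully actuated leader ($B_0=I$) can produce every bounded trajectory with bounded acceleration. Given distinct constant offsets $p_i^*$, the reference state of vehicle $i$ is
$$x_{r,i}=\mathrm{col}\{p_0+p_i^*,\,v_0\}.$$
We say that a leader *hides* $w\in\mathbb R^K$ if $w^\top S(x_{r,i}(t))=0$ for all $i$ and $t$.

For $R,T,\delta>0$, define two classes of leader trajectories on $[0,T]$.

- $\mathcal C_1$ consists of those with $\dot p_0=v_0$, $\|x_0\|\le R$, $v_0$ Lipschitz with constant $R$, and $\max_t\|v_0\|\ge\delta$.
- $\mathcal C_2\subset\mathcal C_1$ consists of those for which, in addition, $\max_t\mu^\top v_0-\min_t\mu^\top v_0\ge\delta$ for every unit vector $\mu$.

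Conditions of this kind are unavoidable. A resting leader gives a team Gramian of rank at most $N$, and the reference motion reveals $M\mu$ only if $\mu$ lies in the span of its accelerations.

The following assumptions are needed for the closed-loop result, Theorem 3.

**Assumption 1.** Every time window of length $T$ of the leader trajectory belongs to $\mathcal C_2$.

**Assumption 2.** The graph of the $N$ vehicles is undirected and connected.

### D. Distributed Adaptive Control

#### 1. First Layer: Leader Estimation

**Assumption 3.** Vehicle $i$ has access to an absolutely continuous estimate $\hat x_i=\mathrm{col}\{\hat p_i,\hat v_i\}$ and its derivative. For some $c_0,\lambda_0>0$ and almost all $t$,
$$\|\hat x_i-x_0\|+\|\dot{\hat p}_i-\hat v_i\|\le c_0e^{-\lambda_0t},\qquad \|\dot{\hat v}_i\|\le c_0 .$$

The discontinuous estimator used in [1] is of this type. Its exponential convergence is Theorem 1 of [2], and the other two bounds follow from its right-hand side.

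#### 2. Second Layer: Cooperative Learning Control

Define
$$z_{1,i}=p_i-\hat p_i-p_i^*,\qquad \beta_i=\hat v_i-H_1z_{1,i},\qquad z_{2,i}=v_i-\beta_i .$$
In [1] the force $M\dot\beta_i$ is absorbed into the network. For a leader with arbitrary input, this force need not be a function of $x_i$. We therefore give it its own regressor, following Slotine and Li [16]:
$$\Psi_i=\mathrm{col}\{S(x_i),\dot\beta_i\},\qquad \Psi_{r,i}=\mathrm{col}\{S(x_{r,i}),\dot v_0\},\qquad \Theta^*=\mathrm{col}\{W^*,M\}.$$
With symmetric positive definite $H_1,H_2$ and gains $\gamma_1,\gamma_2>0$, the protocol is
$$\tau_i=\hat\Theta_i^\top\Psi_i-H_2z_{2,i}-z_{1,i},\qquad
\dot{\hat\Theta}_i=-\gamma_1\Psi_iz_{2,i}^\top-\gamma_2\sum_{j=1}^Na_{ij}(\hat\Theta_i-\hat\Theta_j). \tag{2}$$
Let $\tilde\Theta_i=\hat\Theta_i-\Theta^*$, and let $\mathbf z$ collect all the errors, with norm
$$|\mathbf z|^2=\sum_{i=1}^N\big(\|z_{1,i}\|^2+z_{2,i}^\top Mz_{2,i}+\gamma_1^{-1}\|\tilde\Theta_i\|^2\big).$$

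**Theorem 1 (Excitation).** *Fix $K$, $\gamma$ and $N\ge n+1$ distinct offsets. For Lebesgue-almost every $(\xi_1,\dots,\xi_K)$, the following hold.*

*i) **Weights:** no nonconstant $C^1$ path $p_0$, on any interval, hides a nonzero vector. For all $R,T,\delta>0$ there is $\alpha>0$ such that*
$$\sum_{i=1}^N\int_0^TS(x_{r,i})S(x_{r,i})^\top dt\ \succeq\ \alpha I_K\qquad\text{for every }x_0\in\mathcal C_1. \tag{3}$$

*ii) **Weights and inertia:** if the offsets lie in no affine hyperplane, then for all $R,T,\delta>0$ there is $\alpha>0$ such that*
$$\max_i\max_{0\le t\le T}\Big|\int_0^t\omega^\top\Psi_{r,i}(s)\,ds\Big|\ \ge\ \alpha\|\omega\|\qquad\text{for every }x_0\in\mathcal C_2,\ \omega\in\mathbb R^{K+n}. \tag{4}$$

Inequality (4) is a cooperative form of the integral excitation condition of Morgan and Narendra [17]. By the Cauchy–Schwarz inequality, it bounds the team Gramian of the $\Psi_{r,i}$ below by $(\alpha^2/T)I$.

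**Theorem 2 (Sharpness).** *Let the leader be fully actuated.*

*i) **Too few vehicles:** fix $N\le n$ distinct offsets. Let the network use the first $K$ terms of a sequence of centers whose closure has nonempty interior. Let $\bar p$ be a smooth periodic path that lies in no hyperplane and has nonvanishing velocity, with $\bar p$ and $\dot{\bar p}$ injective over one period. For every sufficiently large $K$, some periodic leader hides a nonzero vector. These leaders satisfy Assumption 1 with constants independent of $K$, and converge to $\bar p$ in $C^2$ on compact time intervals.*

*ii) **Lattice centers:** suppose the centers form a regular grid with at least three points per axis. Then there are a nonzero $w$ and a periodic leader, satisfying Assumption 1 for suitable constants, that hides $w$ from every formation of every size.*

An admissible path in i) is $\bar p=(\cos t,\sin t,\cos2t,\dots,\cos(n-1)t)$. Centers drawn independently and uniformly from a box almost surely satisfy the hypothesis of i), and also the conclusion of Theorem 1 for every $K$. For such networks the threshold is therefore exactly $n+1$ once $K$ is large.

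**Theorem 3 (Learning).** *Consider (1) and (2) under Assumptions 1–3, with offsets and centers as in Theorem 1 ii). For every $\rho_0>0$ there are a ball $\Omega\subset\mathbb R^{2n}$ and constants $c,\lambda,\epsilon_0>0$ with the following property. If $|\mathbf z(0)|\le\rho_0$ and $\epsilon^*:=\sup_\Omega\|\epsilon\|\le\epsilon_0$, then all $x_i$ remain in $\Omega$ and*
$$|\mathbf z(t)|\le c\,(e^{-\lambda t}+\epsilon^*),\qquad t\ge0. \tag{5}$$
*The ball and the constants depend on the leader and the estimator only through $R,T,\delta,c_0,\lambda_0$.*

## III. Results

We first prove the three theorems and then apply them to the example of [1].

### A. Theoretical Analysis

In the proofs of Theorems 1 and 2 we rescale lengths so that $\gamma^2=2$. This preserves the relation $\dot p=v$.

#### 1. Auxiliary Lemmas

Put $d_i=p_i^*-p_1^*$ and $E_{ik}=\exp(d_i^\top\xi_k^p)$. Let $\mathbb F\subset\mathbb R$ be the field generated over $\mathbb Q$ by the entries of all $d_i$ and of $E$. Call the centers *generic* if:

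- **(G1)** every square submatrix of $E$ is nonsingular;
- **(G2)** the $2nK$ coordinates of the centers are algebraically independent over $\mathbb F$.

**Lemma 2.** *Almost every choice of centers is generic.*

*Proof.* Write $\xi\in\mathbb R^{2nK}$ for the list of centers. The functions $\xi^ae^{b^\top\xi}$, for distinct pairs of a multi-index $a$ and a real vector $b$, are linearly independent.

A minor of $E$ is a signed sum of terms $\exp(\sum_kd_{\pi(k)}^\top\xi_k^p)$ over bijections $\pi$. The exponents are distinct because the $d_i$ are distinct. So the minor is a nonzero analytic function of $\xi$.

If (G2) fails at a point, clearing denominators gives a relation $\sum_ac_a(E)\xi^a=0$ there. The $c_a$ are polynomials over $\mathbb Q(d_1,\dots,d_N)$ that do not all vanish at that point. Each $c_a(E(\xi))$ is a linear combination of exponentials, so $\sum_ac_a(E(\xi))\xi^a$ is also a nonzero analytic function.

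Only countably many functions arise in these two ways, and each has a zero set of measure zero. ∎

The leader need not be smooth. The next lemma replaces it by an analytic one.

**Lemma 3.** *Let $\Pi$ be a constant matrix and let $\varphi,\psi$ be analytic maps on $\mathbb R^{2n}$. Suppose that $x$ is continuous on an open interval, $\Pi x$ is $C^1$, and*
$$\tfrac{d}{dt}\Pi x=\varphi(x),\qquad\psi(x)=0. \tag{6}$$
*Then (6) has a real-analytic solution through some point of the curve $x$.*

*Proof.* Among embedded analytic submanifolds containing the image of some open time subinterval, choose $\mathcal Y$ of least dimension. We may repeatedly shrink the subinterval, and shrink $\mathcal Y$ to a connected chart around a point of the arc.

We claim that an analytic function on $\mathcal Y$ that vanishes on the arc vanishes identically. Otherwise, take one of its partial derivatives of least order that is not identically zero on the arc. It has the form $\partial_j\chi$, where $\chi$ vanishes on the arc. Near a point of the arc where $\partial_j\chi\ne0$, the set $\{\chi=0\}$ is a submanifold of smaller dimension containing a subarc. This contradicts the choice of $\mathcal Y$.

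Applying the claim to minors shows that $\Pi|_{\mathcal Y}$ attains its maximal rank at a point of the arc. After shrinking, it is a submersion onto an analytic submanifold $\mathcal P$. Since $\Pi x$ is a $C^1$ curve in $\mathcal P$, we have $\varphi(y)\in T_{\Pi y}\mathcal P$ for $y$ on the arc. By the claim, this condition and $\psi(y)=0$ hold for all $y\in\mathcal Y$.

Choose a local analytic section $\sigma:\mathcal P\to\mathcal Y$ through a point of the arc. Then $\varphi\circ\sigma$ is an analytic vector field on $\mathcal P$, and $\sigma$ maps its integral curves to analytic solutions of (6). ∎

Now let $x=\mathrm{col}\{p,v\}$ be analytic, with $\dot p=v\not\equiv0$. Let $m$, $\ell$ and $m'$ be the dimensions of the real spans of the values of $\dot x$, $v$ and $\dot v$, respectively. Then
$$m'\le\ell\le\min\{m,n\},\qquad \ell\ge1 .$$

**Lemma 4.** *Let the entries of $\Xi\in\mathbb R^{q\times2n}$ be algebraically independent over $\mathbb F$, and put $\theta=\mathrm{col}\{\Xi\dot x,v\}$. Let $Y$ be a finite, possibly empty, tuple in $\mathbb M$ whose derivatives lie in $\mathbb F(Y,\theta)$. Put $f_0=\mathrm{td}_{\mathbb F}(Y)$ and $f_1=\mathrm{td}_{\mathbb F(Y)}(\theta)$. Then*
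$$\mathrm{td}_{\mathbb R}(Y,v,\dot v,\dots,v^{(m)})\le f_0+m(f_1-q)+m', \tag{7}$$
$$\mathrm{td}_{\mathbb R}(Y,x)\le f_0+m(f_1-q+1). \tag{8}$$
*Moreover, the entries of $\theta$ span an $\mathbb F$-vector space of dimension at least $q$.*

*Proof.* Choose a subtuple $b$ of $\theta$ that is a transcendence basis over $\mathbb F(Y)$. It has $f_1$ entries. Let $\mathbb A_j$ consist of the elements of $\mathbb M$ that are algebraic over $\mathbb F(Y,b,\dots,b^{(j-1)})$. The entries of $\theta$ and $\dot Y$ lie in $\mathbb A_1$. Differentiating minimal polynomials shows that $d/dt$ maps $\mathbb A_j$ into $\mathbb A_{j+1}$. Hence
$$\mathbb K=\mathbb F(Y,\theta,\dots,\theta^{(m-1)})$$
has transcendence degree at most $f_0+mf_1$ over $\mathbb F$.

By the Wronskian criterion, $v^{(m)}$ is an $\mathbb M$-linear combination of $m'$ vectors with entries in $\mathbb K$. If $m'<m$, these are $\dot v,\dots,v^{(m')}$. If $m'=m$, then $\ell=m$ and they are $v,\dots,v^{(m-1)}$. Adjoining the $m'$ coefficients shows that $\mathbb L=\mathbb K(v^{(m)})$ has transcendence degree at most $f_0+mf_1+m'$ over $\mathbb F$.

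The field $\mathbb L$ contains the entries of $x^{(j)}=\mathrm{col}\{v^{(j-1)},v^{(j)}\}$ and of $\Xi x^{(j)}$ for $j\in\mathbf I[1,m]$. These $m$ vectors $x^{(j)}$ are linearly independent over $\mathbb M$. Each row of $\Xi$ therefore satisfies $m$ independent linear equations over $\mathbb L$, so $\mathrm{td}_{\mathbb L}(\Xi)\le q(2n-m)$. Computing the transcendence degree of $\mathbb L(\Xi)$ over $\mathbb F$ in two ways gives
$$2nq+\mathrm{td}_{\mathbb F(\Xi)}(Y,v,\dots,v^{(m)})\le f_0+mf_1+m'+q(2n-m).$$
Since $\mathbb F(\Xi)\subset\mathbb R$, this proves (7).

The projection of the span of $\dot x$ onto its velocity block has a kernel of dimension $m-m'$. So $x$ is a real affine function of $v$ and $m-m'$ further coordinates, and (8) follows from (7).

Finally, take $Y$ empty. Since $x$ is nonconstant, the left side of (8) is at least $1$. Thus $\mathrm{td}_{\mathbb F}(\theta)\ge q$, which implies the last assertion. ∎

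#### 2. Proof of Excitation

Both parts of Theorem 1 follow from one uniqueness statement.

**Proposition 1.** *Let $N\ge n+1$ and let the centers be generic. Let $p_0$ be a nonconstant $C^1$ path with $\mu^\top v_0$ absolutely continuous, and suppose that*
$$w^\top S(x_{r,i})+\tfrac{d}{dt}(\mu^\top v_0)=0\quad\text{almost everywhere, for all }i\in\mathbf I[1,N]. \tag{9}$$
*If $\mu=0$, or if the offsets lie in no affine hyperplane, then $w=0$.*

*Proof.* **Step 1: reduction to algebraic equations.** Keep only vehicles $1,\dots,n+1$. If $\mu\ne0$, choose them so that $d_2,\dots,d_{n+1}$ are linearly independent. Put $x=\mathrm{col}\{p,v\}=x_{r,1}$, and restrict to an interval on which $v\ne0$.

By (9), $\mu^\top v$ is $C^1$. The relation $\dot p=v$ and (9) take the form (6), with
$$\Pi x=\mathrm{col}\{p,\mu^\top v\},\qquad\varphi=\mathrm{col}\{v,-w^\top S(x)\},\qquad\psi_i=w^\top\big(S(p+d_i,v)-S(x)\big).$$
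By Lemma 3 we may assume that $x$ is analytic, with $v\not\equiv0$.

Suppose $w\ne0$, and label the neurons with nonzero weights by $0,\dots,q$. Define
$$y_k=w_ke^{\xi_k^\top x-\|\xi_k\|^2/2},\qquad Y_k=\frac{y_k}{y_0},\qquad \zeta_i=e^{d_i^\top p+\|d_i\|^2/2},\qquad h=-\mu^\top\dot v .$$
Put $Y=(Y_1,\dots,Y_q)$ and $L_i(Y)=E_{i0}+\sum_{k=1}^qE_{ik}Y_k$. Expanding the squares in the Gaussians turns (9) into
$$y_0\,L_i(Y)=h\,e^{\|x\|^2/2}\,\zeta_i,\qquad i\in\mathbf I[1,n+1],\qquad\zeta_1=1. \tag{10}$$
Let $\Xi$ have rows $(\xi_k-\xi_0)^\top$, $k\in\mathbf I[1,q]$. By (G2) its entries are algebraically independent over $\mathbb F$. Also $\dot Y_k/Y_k=(\Xi\dot x)_k$, so Lemma 4 applies.

**Step 2: the case $h\equiv0$.** Now $L_i(Y)=0$ for all $i$. By (G1), this forces $q\ge n+1$, and the linear parts of the $L_i$ are independent. So $Y$ and $\dot Y$ each satisfy $n+1$ independent affine equations over $\mathbb F$. It follows that
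$$f_0\le q-n-1,\qquad f_1\le(q-n-1)+n=q-1,$$
and (8) gives $\mathrm{td}_{\mathbb R}(Y,x)\le q-n-1$.

By the last assertion of Lemma 4, at least $q-n\ge1$ entries of $\Xi\dot x$ are linearly independent over $\mathbb F$, and hence over $\mathbb Q$. Lemma 1, applied to the corresponding entries of $\Xi x$, gives $\mathrm{td}_{\mathbb R}(Y,x)\ge q-n+1$. This is a contradiction.

**Step 3: if $h\not\equiv0$, the position can be eliminated.** In this case $\mu\neq0$, so $d_2,\dots,d_{n+1}$ form a basis. Shrink the interval so that $h$ has no zeros. Then (10) gives
$$\zeta_i=L_i(Y)/L_1(Y). \tag{11}$$
If $q=0$, every $d_i^\top p$ is constant, which contradicts $v\not\equiv0$. So $q\ge1$.

Let $\mathbb D_j=\mathbb R(Y,v,\dots,v^{(j)})$. Differentiation maps $\mathbb D_j$ into $\mathbb D_{j+1}$. We claim that the entries of $p$ lie in $\mathbb D_m$. The logarithmic derivative of (10) for $i=1$ gives
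$$p^\top v=\xi_0^\top\dot x+\frac{\frac{d}{dt}L_1(Y)}{L_1(Y)}-\frac{\dot h}{h}-v^\top\dot v\ \in\ \mathbb D_2 .$$
Since $\frac{d}{dt}(p^\top v^{(j)})=v^\top v^{(j)}+p^\top v^{(j+1)}$, induction gives $p^\top v^{(j)}\in\mathbb D_{j+2}$.

The component of $p$ orthogonal to the span of $v$ is constant. By the Wronskian criterion, the remaining component is obtained from $p^\top v,\dots,p^\top v^{(\ell-1)}$ by solving a nonsingular linear system over $\mathbb D_{\ell-1}$. Thus the entries of $p$ lie in $\mathbb D_{\ell+1}$, which proves the claim if $m>\ell$.

If $m=\ell$, the span of $\dot x$ projects bijectively onto the span of $v$. Then $\dot v=Av$ for a constant real matrix $A$, all the $\mathbb D_j$ coincide, and the claim again holds.

**Step 4: conclusion for $h\not\equiv0$.** Consider the $q+n$ functions
$$(\Xi\dot x)_k=\dot Y_k/Y_k\quad(k\in\mathbf I[1,q]),\qquad d_i^\top v=\dot\zeta_i/\zeta_i\quad(i\in\mathbf I[2,n+1]). \tag{12}$$
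Let $\nu$ be the dimension of their $\mathbb Q$-span. Their $\mathbb F$-span equals that of the entries of $\theta$, so $\nu\ge q$ by Lemma 4. By Step 3 and (11), $\mathbb D_m$ contains the entries of $x$, $Y$ and $\zeta$. Lemma 1 and (7) therefore give
$$q+1\le\nu+1\le f_0+m(f_1-q)+m'. \tag{13}$$

By (11) and (12), $\mathbb F(Y,\theta)=\mathbb F(Y,\dot Y)$, so $f_0\le q$ and $f_1\le q$. If $f_1\le q-1$, the right side of (13) is at most $q-m+m'\le q$, which is impossible. Hence $f_1=q$, which means that $\dot Y_1,\dots,\dot Y_q$ are algebraically independent over $\mathbb F(Y)$.

It follows that $Y_1,\dots,Y_q$ are algebraically independent over $\mathbb F$. Indeed, differentiating a polynomial relation of least degree would give a nontrivial linear relation among the $\dot Y_k$.

Now (13) reads $\nu+1\le q+m'\le q+n$. So the functions (12) satisfy a nontrivial integer relation, with coefficients $a_k$ and $b_i$. By (11), the rational function
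$$P(X)=\prod_{k=1}^qX_k^{a_k}\prod_{i=2}^{n+1}\Big(\frac{L_i(X)}{L_1(X)}\Big)^{b_i}$$
is constant along $X=Y(t)$.

By (G1) for submatrices of sizes one and two, the degree-one polynomials $X_1,\dots,X_q,L_1,\dots,L_{n+1}$ are pairwise nonproportional. By unique factorization, $P$ is not a constant rational function. Therefore $\sum_k(\partial_kP)(Y)\dot Y_k=0$ is a nontrivial linear relation over $\mathbb F(Y)$. This contradicts the independence of the $\dot Y_k$. ∎

To finish the proof of Theorem 1, take generic centers, as Lemma 2 allows. The first assertion of i) is Proposition 1 with $\mu=0$.

By the Arzelà–Ascoli theorem, $\mathcal C_1$ and $\mathcal C_2$ are compact in the uniform norm. The function $\sum_i\int_0^T(w^\top S(x_{r,i}))^2dt$ is continuous and positive on $\mathcal C_1\times\{\|w\|=1\}$. Its minimum gives (3).

For $\omega=\mathrm{col}\{w,\mu\}$, the left side of (4) equals
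$$\max_{i,t}\Big|\int_0^tw^\top S(x_{r,i})\,ds+\mu^\top\big(v_0(t)-v_0(0)\big)\Big|,$$
which is continuous in $(x_0,\omega)$. If it vanishes, Proposition 1 gives $w=0$. Then $\mu^\top v_0$ is constant, so $\mu=0$ by the definition of $\mathcal C_2$. Its minimum on $\mathcal C_2\times\{\|\omega\|=1\}$ is therefore positive, which proves (4). ∎

Both minima depend continuously on the centers and offsets. For fixed $R,T,\delta$, they remain positive under sufficiently small rounding errors in these data.

#### 3. Proof of Sharpness

*Part i).* By adding vehicles we may assume $N=n$.

Finite combinations of the given Gaussians are dense in $C^\infty(\mathbb R^{2n})$. To see this, suppose that a compactly supported distribution annihilates all of them. Its convolution with the Gaussian is analytic and vanishes on an open set, hence everywhere. Taking Fourier transforms shows that the distribution is zero, and density follows from the Hahn–Banach theorem.

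The orbit of $\bar p$ is an embedded circle whose normal bundle is orientable, hence trivial. Choose tubular coordinates $(\vartheta,\varrho)$, $\varrho\in\mathbb R^{n-1}$, in which $\bar p(t)=(t,0)$. Let $V$ be the vector field $\dot\vartheta=1$, $\dot\varrho=-\varrho$. Then $\bar p$ is a hyperbolic periodic orbit of $V$.

The $n$ curves $\mathrm{col}\{\bar p+p_i^*,\dot{\bar p}\}$ are pairwise disjoint, because $\dot{\bar p}$ is injective and the offsets are distinct. So there is a single smooth function $\Phi$ on $\mathbb R^{2n}$ such that
$$\Phi(p+p_i^*,v)=\mathbf e_i^\top\big(v-V(p)\big),\qquad i\in\mathbf I[1,n],$$
for all $(p,v)$ near the curve $(\bar p,\dot{\bar p})$.

Choose $w_K\in\mathbb R^K$ with $w_K^\top S\to\Phi$ in $C^1$ on a ball containing these neighborhoods. Then $w_K\ne0$ for large $K$. By the implicit function theorem, the $n$ equations $w_K^\top S(p+p_i^*,v)=0$ have a solution $v=V_K(p)$ on a fixed neighborhood of the orbit, and $V_K\to V$ in $C^1$.

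Hyperbolic periodic orbits persist under $C^1$ perturbations. Hence $\dot p=V_K(p)$ has a periodic solution for all large $K$, and this solution hides $w_K$. The periods converge, and with suitable phases the solutions converge to $\bar p$ in $C^2$ on compact intervals.

Since $\bar p$ is periodic and lies in no hyperplane, $\mu^\top\dot{\bar p}$ is nonconstant for every unit $\mu$. By compactness its oscillation has a positive lower bound. Assumption 1 therefore holds uniformly for large $K$, with $T$ equal to twice the period of $\bar p$.

*Part ii).* Let $\eta_1,\eta_2$ be the grid spacings along the first two velocity axes. Take an interior center $\xi_k$ and its four neighbors along these axes. The Gaussians of the neighbors are positive constant multiples of $s_k(x)\exp(\pm\eta_j\mathbf e_j^\top v)$, $j=1,2$. So there is $w\ne0$ with
$$w^\top S(x)=s_k(x)\big(\cosh(\eta_1\mathbf e_1^\top v)+\cosh(\eta_2\mathbf e_2^\top v)-3\big).$$
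Let $\varrho(t)>0$ be the unique solution of $\cosh(\eta_1\varrho\cos t)+\cosh(\eta_2\varrho\sin t)=3$. It is analytic and $\pi$-periodic. Set
$$v_0(t)=\big(\varrho(t)\cos t,\ \varrho(t)\sin t,\ \cos2t,\ \cos4t,\ \dots,\ \cos(2n-4)t\big),$$
keeping only the first two entries if $n=2$.

The first two entries change sign under $t\mapsto t+\pi$, while the others are $\pi$-periodic. All entries have mean zero, and they are linearly independent. Thus $p_0$ is periodic and satisfies Assumption 1 for suitable constants. Finally, $w^\top S(p,v_0(t))=0$ for every $p$, so $w$ is hidden from every formation. ∎

#### 4. Proof of Learning

The passage from cooperative PE to convergence follows the principle of [8, 17]. We give the argument because the regressor depends on the state and may be discontinuous in time.

The closed loop is
$$\begin{aligned}
\dot z_{1,i}&=-H_1z_{1,i}+z_{2,i}+(\hat v_i-\dot{\hat p}_i),\\
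M\dot z_{2,i}&=\tilde\Theta_i^\top\Psi_i-H_2z_{2,i}-z_{1,i}-\epsilon(x_i),\\
\dot{\tilde\Theta}_i&=-\gamma_1\Psi_iz_{2,i}^\top-\gamma_2\textstyle\sum_ja_{ij}(\tilde\Theta_i-\tilde\Theta_j).
\end{aligned} \tag{14}$$
Put $\rho=\rho_0+\sqrt Nc_0/\lambda_0+1$. While $|\mathbf z|\le\rho$, the states $x_i$ lie in a fixed ball, which we take as $\Omega$. The regressors $\Psi_i$ are then uniformly bounded, since $\dot\beta_i=\dot{\hat v}_i-H_1\dot z_{1,i}$. Define
$$\Delta(t)=\sqrt N\big(c_0e^{-\lambda_0t}+\underline\lambda(M)^{-1/2}\epsilon^*\big),$$
$$\mathcal Q(\mathbf z)=\sum_i\big(z_{1,i}^\top H_1z_{1,i}+z_{2,i}^\top H_2z_{2,i}\big)+\frac{\gamma_2}{2\gamma_1}\sum_{i,j}a_{ij}\|\tilde\Theta_i-\tilde\Theta_j\|^2 .$$
While $|\mathbf z|\le\rho$, equations (14) give, for a fixed constant $C$,
$$\tfrac12\tfrac{d}{dt}|\mathbf z|^2\le-\mathcal Q(\mathbf z)+|\mathbf z|\Delta,\qquad|\dot{\mathbf z}|\le C|\mathbf z|+\Delta. \tag{15}$$
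In particular, $\frac{d}{dt}|\mathbf z|\le\Delta$ almost everywhere.

*Claim.* There is $\kappa\in(0,1)$, common to all admissible leaders, estimates and forces $F$, with the following property. If $|\mathbf z|\le\rho$ on $[t,t+T]$ and $\Delta(t)<\kappa|\mathbf z(t)|$, then $|\mathbf z(t+T)|\le(1-\kappa)|\mathbf z(t)|$.

Suppose not. Take counterexamples with $\kappa\to0$, shift their windows to $[0,T]$, and divide each error trajectory by its norm at the start of the window. By (15), the normalized trajectories are uniformly bounded and uniformly Lipschitz, and their integrals of $\mathcal Q$ tend to zero. A subsequence therefore converges uniformly to a trajectory with initial norm one and $\mathcal Q\equiv0$.

The tracking components of this limit vanish. By Assumption 2, its parameter components all equal one matrix $\bar\Theta$. This matrix is constant by the last equation of (14), and it is nonzero.

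The normalizing factors are at most $\rho$. So the original $z_{1,i}$, $z_{2,i}$ and $\Delta$ also tend to zero uniformly along the subsequence. Hence $x_i-x_{r,i}\to0$ and $\beta_i-v_0\to0$, which gives
$$\int_0^t(\Psi_i-\Psi_{r,i})\,ds\to0\quad\text{uniformly in }t\in[0,T].$$
Integrating the normalized second equation of (14) gives $\bar\Theta^\top\int_0^t\Psi_i\,ds\to0$ uniformly. These two limits contradict (4) for a nonzero column of $\bar\Theta$. This proves the claim.

If instead $\Delta(t)\ge\kappa|\mathbf z(t)|$, then $|\mathbf z(t+T)|\le(T+\kappa^{-1})\Delta(t)$. In both cases,
$$|\mathbf z(t+T)|\le(1-\kappa)|\mathbf z(t)|+(T+\kappa^{-1})\Delta(t).$$
Iterating, and using $\frac{d}{dt}|\mathbf z|\le\Delta$ inside each window, yields (5) for as long as $|\mathbf z|\le\rho$.

During that time we also have $|\mathbf z(t)|\le\rho-1+c_1\epsilon^*t$, where $c_1=\sqrt{N/\underline\lambda(M)}$. Choose $t_1>0$ with $ce^{-\lambda t_1}<\frac12$. Then choose $\epsilon_0$ with $c\epsilon_0<\frac12$ and $c_1\epsilon_0t_1<1$. The linear bound keeps $|\mathbf z|$ below $\rho$ up to time $t_1$, and (5) does so afterwards. Hence (5) holds for all $t\ge0$. ∎

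Let $\hat W_i$ be the first block of $\hat\Theta_i$. Since $\|S\|\le\sqrt K$, on all of $\Omega$ we have
$$\|F-\hat W_i^\top S\|\le\epsilon^*+\sqrt K\,\|\tilde\Theta_i\|.$$
The model learned by each vehicle is therefore accurate at the other vehicles' positions, and also at states in $\Omega$ that no vehicle has visited.

### B. Application to the Four-Vehicle Example

The example in [1] has $n=3$, $N=4$ and a grid of $4^6=4096$ centers. Its leader is $p_0=80(\sin t,\cos t,\sin t)$. For a center with coordinates $(c_1,\dots,c_6)$,
$$\xi^\top x_0(t)=80\big[(c_1+c_3-c_5)\sin t+(c_2+c_4+c_6)\cos t\big].$$
Each of the two sums takes ten values on the grid. Along one reference trajectory, the Gaussians therefore span at most $100$ functions of time. The team Gramian has rank at most $400$, so at least $3696$ weight directions receive no excitation from the reference motion.

The team has exactly $n+1$ members. By Theorem 1 i), almost every perturbation of the centers, however small, raises the rank to $4096$. This holds simultaneously for the given leader and for every other moving leader.

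The inertia requires more, because the four offsets form a square with center $o=(7,0,0)$. Take any neuron $k$ and let $p_0=\xi_k^p-o+u(t)\mathbf e_3$. The value $s_k(x_{r,i})$ is then the same for all four vehicles. A solution of $\ddot u=-s_k(x_{r,1})$ satisfies (9) with $w=\mathbf e_k$ and $\mu=\mathbf e_3$. So the hyperplane condition in Proposition 1 cannot simply be omitted.

Lifting one vehicle out of the plane restores that condition. The leader $80(\sin t,\cos t,\sin2t)$ satisfies Assumption 1. With these two changes and generic centers, the four vehicles jointly excite all the weights and the inertia.

## IV. Conclusions

A formation of $n+1$ vehicles excites an entire Gaussian network with generic centers and a common width, for every moving leader and every network size. If the vehicles form a simplex and the leader accelerates in all directions, they also separate the inertia from the network. Against a fully actuated leader, $n$ vehicles are not enough for large random networks, and no team is enough for a lattice with at least three points per axis.

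The results have two limitations. First, the excitation level comes from compactness and can be extremely small, since it is at most the Gramian's diagonal entry for the most remote neuron. The tolerance $\epsilon_0$ likewise depends on the network, so Theorem 3 does not say that every force field can be learned by adding neurons. Second, the results on inertia assume $J=I$, although Theorem 1 i) applies to any kinematics when the network is fed $(p_i,\dot p_i)$. Explicit excitation levels and inertia learning with a position-dependent $J$ remain open.
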